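# Optimal Depth-Independent Robustness of Recurrent Gaussian Kernel Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much an online learner must amplify measurement noise when the plant is a Gaussian kernel network driven by its own last $d$ outputs. The network has width $\sigma$, known centers, kernel norm at most $B$, and unknown weights of $\ell_1$ norm at most $A$. Given $A$ and $B$, we construct an algorithm whose global $L_2$ gain from noise to prediction error is arbitrarily close to $\gamma_*=\sqrt{1+B^2/\sigma^2}$. Neither the gain nor the transient depends on $d$, and the plant may be chaotic. For fixed accuracy and fixed $A/B$, the cost per step is polynomial in $d$ and the number of centers. With known weights, a finite-dimensional filter attains $\gamma_*$ itself. No deterministic predictor achieves a smaller constant at all depths, even if it knows the plant. The same constant governs missing data: under independent losses, the critical loss probability for robust mean-square stability at all depths is $1/\gamma_*^2$. Under persistent excitation and square-summable disturbances, the weight estimates converge to the true weights.

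**Index Terms**—$H^\infty$ optimality, kernel online learning, missing measurements, recurrent networks, weight convergence and robust stability.

## I. INTRODUCTION

Kernel online learning applies linear adaptive filters in a feature space and limits the network size by a sparsification rule [1], [2]. For feedforward models, it inherits a sharp robustness theory, because the least-mean-square algorithm is $H^\infty$ optimal with gain one [3].

Output feedback changes the problem. The regressor of a recurrent plant contains its last $d$ true outputs, which the learner never sees exactly. If the learner feeds back its own predictions, it can lose track of a chaotic plant. If it feeds back the measurements, as in teacher forcing, each noise sample enters $d$ predictions, and the gain can grow like $\sqrt d$.

Song, Zhao, Fan, and Wang [4] sought a joint treatment of recurrence, sparsification, weight convergence, and robust stability. Their robust recurrent kernel online learning algorithm is based on real-time recurrent learning (RTRL). Their reference network is evaluated at the learner's regressor, so any difference between the two feedback states is absorbed in an equivalent disturbance. Their recurrent gradient is also switched off once $(m-1)\mu_0\ge1$, where $m$ is the dictionary size and $\mu_0$ is the coherence threshold. This leaves open how robustly one can learn a plant that runs on its own outputs, and whether long feedback must reduce that robustness.

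Related work addresses parts of this question. Classical output-error schemes use a strictly positive real condition [5], and small-gain conditions for output feedback networks appear in [6]. RTRL converges locally near a stable optimum [7]. Generalized teacher forcing bounds the gradients on chaotic data [8]. Spectral filtering gives prediction guarantees for a class of nonexpansive systems [9]. For known Lipschitz systems, matrix inequalities give sufficient conditions for $H^\infty$ observers [10]. Bayesian filters have been built from explicit kernel features [11] and from Gaussian positive semidefinite models, the latter with error bounds under a mixing assumption [12]. Limits on estimation with missing data are studied in [13] and [14]. These results do not provide a global gain for recurrent kernel networks that is independent of the depth.

In this paper, we show that the best such gain for Gaussian networks with known centers and kernel norm at most $B$ is

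$$\gamma_*=\sqrt{1+B^2/\sigma^2}. \tag{1}$$

Theorem 1 approaches this value with unknown weights, given a bound on their $\ell_1$ norm, and attains it with known weights. It needs no stability, excitation, or small-noise assumption. It also tolerates independent measurement losses with any probability below $1/\gamma_*^2$. Theorem 2 shows that neither constant can be improved uniformly in the depth.

The main step is to move the delay line into feature space. We construct a nonlinear shift that discards the oldest output without increasing the estimation error, whatever that output was. Its proof uses the monotonicity of the quantum affinity under partial traces, which goes back to Wigner and Yanase [15] and Lieb [16]. We prove the case that we need. The other borrowed ingredients are the quadratic representation of Gaussian expansions used in [12], the blending of prediction and measurement due to Doya (see [8]), exponentiated gradient updates [17], and Maurey's sampling argument [18].

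Section II presents the model and the algorithm. Section III proves robust stability and weight convergence. Section IV gives the worst-case examples, and Section V concludes the paper.

## II. RECURRENT KERNEL MODEL AND LEARNING ALGORITHM

### A. Network Model and Kernel Units

In any dimension, let $k(a,b)=\exp(-\|a-b\|^2/2\sigma^2)$. The norm of a function always means its norm in the reproducing kernel Hilbert space of $k$. The plant is

$$y_t=f(u_t,x_t)+w_t,\qquad x_t=(y_{t-1},\ldots,y_{t-d}),\qquad z_t=y_t+\varepsilon_t, \tag{2}$$

where

$$f=\sum_{i=1}^m\alpha_i k(\cdot,c_i),\qquad \|f\|\le B,\qquad \sum_i|\alpha_i|\le A. \tag{3}$$

The distinct centers $c_i$ and the bounds $0<B\le A$ are known. The input $u_t\in\mathbb R^n$, the initial state $x_1$, the measurement noise $\varepsilon_t$, and the model error $w_t$ are arbitrary.

A predictor computes $\hat y_t$ from the inputs up to time $t$ and the measurements before time $t$. Its measured and true errors are

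$$e_t=z_t-\hat y_t,\qquad \delta_t=y_t-\hat y_t.$$

For a signal $a$, write $\|a\|_T^2=\sum_{t=1}^Ta_t^2$ and $\|a\|_{T,E}^2=E\|a\|_T^2$.

The algorithm uses known *units* $g_1,\ldots,g_N$ and a known scale $R$ such that

$$f=R\sum_{j=1}^Nq_j^*g_j,\qquad \|g_j\|\le1, \tag{4}$$

for some probability vector $q^*$.

*1) Known Weights:* Take $N=1$, $R=B$, and $g_1=f/B$.

*2) Unknown Weights:* Fix an integer order $r\ge1$. List all averages $f_j$ of $r$ elements of $\{0,\pm Ak(\cdot,c_1),\ldots,\pm Ak(\cdot,c_m)\}$, ordered and with repetition. Put $g_j=f_j/\|f_j\|$, with $g_j=0$ if $f_j=0$. Then (4) holds with

$$N=(2m+1)^r,\qquad R^2=B^2+\frac{A^2-B^2}{r}. \tag{5}$$

To see this, draw $A\,\mathrm{sign}(\alpha_i)k(\cdot,c_i)$ with probability $|\alpha_i|/A$, and draw zero otherwise. The average $f_J$ of $r$ independent draws has mean $f$, and

$$E\|f_J\|^2\le(1-1/r)\|f\|^2+A^2/r\le R^2.$$

The numbers $q_j^*=\Pr(J=j)\|f_j\|/R$ therefore sum to at most one. Assigning the remaining mass to a zero unit gives (4).

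In both cases, let $g_{j,t}=g_j(u_t,\cdot)$. Restricting a function to a subset does not increase its kernel norm [19], so

$$y_t=R\sum_jq_j^*g_{j,t}(x_t)+w_t,\qquad \|g_{j,t}\|\le1. \tag{6}$$

The stability analysis uses only (6).

### B. Feature-Space Shift and Algorithm

Let $\psi(a)$, $a\in\mathbb R$, be the unit feature vectors of the wider kernel $\exp(-(a-b)^2/4\sigma^2)$, in a real Hilbert space $\mathcal V$. For $x=(a_1,\ldots,a_d)$, set

$$\psi(x)=\psi(a_1)\otimes\cdots\otimes\psi(a_d),\qquad \rho(x)=\psi(x)\psi(x)^*.$$

Let $\mathcal G$ be the space of self-adjoint Hilbert–Schmidt operators on $\mathcal V^{\otimes d}$, with inner product $\langle G,H\rangle=\operatorname{tr}(GH)$ and the associated norm. Then

$$\langle\rho(x),\rho(x')\rangle=\langle\psi(x),\psi(x')\rangle^2=k(x,x').$$

Thus $k(\cdot,c)\mapsto\rho(c)$ embeds the kernel space isometrically in $\mathcal G$. We identify a function $g$ with its image, so that $g(x)=\langle g,\rho(x)\rangle$.

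Let $\operatorname{tr}_d$ be the partial trace over the last factor. Explicitly, $\operatorname{tr}_dH=\sum_lU_l^*HU_l$, where $U_lh=h\otimes b_l$ and $(b_l)$ is any orthonormal basis of $\mathcal V$. Define the shift and the projection onto the unit ball by

$$S_a(G)=\rho(a)\otimes\big(\operatorname{tr}_d(G^2)\big)^{1/2},\qquad \Pi(G)=\frac{G}{\max\{1,\|G\|\}}. \tag{7}$$

For $d=1$, this reads $S_a(G)=\|G\|\rho(a)$.

The algorithm has a learning rate $\eta$ and a feedback coefficient $\kappa$. We take $\eta=0$ for known weights and $\eta>0$ otherwise. Each unit keeps its own estimate $G_{j,t}$ of the feature $\rho(x_t)$.

**Algorithm**

- At $t=1$, set $G_{j,1}=0$ and $q_{j,1}=1/N$.
- Read $u_t$. Compute $P_{j,t}=\langle G_{j,t},g_{j,t}\rangle$ and predict $\hat y_t=R\sum_jq_{j,t}P_{j,t}$.
- Set $s_t=\kappa e_t$ if $z_t$ arrives, and $s_t=0$ if it is lost. Put
$$\bar y_t=\hat y_t+s_t,\qquad v_t=\frac{s_t}{(1+\eta)R}.$$
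- Update
$$q_{j,t+1}=\frac{q_{j,t}\exp(\eta v_tP_{j,t})}{\sum_lq_{l,t}\exp(\eta v_tP_{l,t})},\qquad G_{j,t+1}=S_{\bar y_t}\big(\Pi(G_{j,t}+v_tg_{j,t})\big), \tag{8}$$
and return to the second step.

### C. Exact Finite-Dimensional Form

Consider a unit with at most $r$ centers. By induction, the range of $G_{j,t}$ lies in the span of at most $rd$ vectors $\psi(\xi)$, where

$$\xi=(\bar y_{t-1},\ldots,\bar y_{t-l},a_1,\ldots,a_{d-l}),\qquad 1\le l\le\min\{d,t-1\},$$

and $(a_1,\ldots,a_d)$ is the feedback part of one of its centers. Indeed, adding $v_tg_{j,t}$ introduces the points with $l=0$. The shift replaces $l$ by $\min\{l+1,d\}$, since the square root of a positive finite-rank operator has the same range as the operator.

We can therefore store an operator as $G=\sum_{i,l}C_{il}\psi(\xi_i)\psi(\xi_l)^*$. With $Q_{il}=k(\xi_i,\xi_l)^{1/2}$,

$$\|G\|^2=\operatorname{tr}(CQCQ),\qquad \langle G,\rho(x)\rangle=\sum_{i,l}C_{il}\sqrt{k(x,\xi_i)k(x,\xi_l)}.$$

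Factor $Q=Q'\circ Q''$ entrywise, where $Q'$ uses the first $d-1$ coordinates and $Q''$ uses the last. The coefficient matrix of $\operatorname{tr}_d(G^2)$ is $(CQC)\circ Q''$. Polar decomposition of the matrix of truncated features then gives the coefficient matrix of $S_a(G)$ at the shifted points:

$$D^\dagger\Big(D\big[(CQC)\circ Q''\big]D\Big)^{1/2}D^\dagger,\qquad D=(Q')^{1/2}. \tag{9}$$

Here $\dagger$ denotes the pseudoinverse, and coinciding points are merged.

We count exact real operations and charge cubic cost for a symmetric eigendecomposition. One step costs $O(N((rd)^3+rn))$ with unknown weights and $O((md)^3+mn)$ with known weights.

## III. ROBUST STABILITY AND WEIGHT CONVERGENCE: A DEPTH-INDEPENDENT ANALYSIS

We first bound the error caused by one shift. We then combine the state and weight errors in a single Lyapunov function. Throughout this section,

$$L^2=\frac{(1+\eta)R^2}{\sigma^2},\qquad \gamma^2=1+L^2,\qquad C_0=1+\frac{2\ln N}{\eta}, \tag{10}$$

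with $C_0=1$ for known weights.

### A. Error Analysis

**Proposition 1:** The shift preserves norms. If $\|G\|\le1$ and $x=(x',b)$ with $x'\in\mathbb R^{d-1}$, then, for all $y,a\in\mathbb R$,

$$\|\rho(y,x')-S_a(G)\|^2\le\|\rho(x)-G\|^2+\frac{(y-a)^2}{\sigma^2}. \tag{11}$$

*Proof:* Put $H=(\operatorname{tr}_d(G^2))^{1/2}$. Since $\operatorname{tr}H^2=\operatorname{tr}G^2$, we have $\|S_a(G)\|=\|H\|=\|G\|$.

The map $Uh=h\otimes\psi(b)$ is an isometry, so $UU^*\preceq I$. Complete $\psi(b)$ to an orthonormal basis of $\mathcal V$. Then $U^*G^2U$ is one of the positive summands of the partial trace, and

$$(U^*GU)^2=U^*G\,UU^*\,GU\preceq U^*G^2U\preceq H^2.$$

By the Löwner–Heinz inequality, $0\preceq X\preceq Y$ implies $X^{1/2}\preceq Y^{1/2}$. Hence $U^*GU\preceq|U^*GU|\preceq H$. Evaluating at $\psi(x')$ gives

$$\langle G,\rho(x)\rangle\le\beta:=\langle\psi(x'),H\psi(x')\rangle\le1.$$

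Consequently,

$$\begin{aligned}\|\rho(y,x')-S_a(G)\|^2&=1+\|G\|^2-2\beta k(y,a)\\&=1+\|G\|^2-2\beta+2\beta\big(1-k(y,a)\big)\\&\le\|\rho(x)-G\|^2+2\big(1-k(y,a)\big).\end{aligned}$$

The last term is at most $(y-a)^2/\sigma^2$. ∎

**Remark 1:** In (11), an inaccurate output is charged once, when it enters the delay line. It is not charged again while it stays there or when it leaves. This is why $d$ will not appear in the bounds.

**Proposition 2:** Under (6), for any corrections $s_t$ and every $T$,

$$\|\delta\|_T^2\le\gamma^2\|\delta-s\|_T^2+2\sum_{t=1}^Ts_tw_t+L^2\sigma^2C_0. \tag{12}$$

*Proof:* Let $W_{j,t}=\|\rho(x_t)-G_{j,t}\|^2$. Projection onto the unit ball does not increase the distance to $\rho(x_t)$. Proposition 1 and $\|g_{j,t}\|\le1$ therefore give

$$W_{j,t+1}-W_{j,t}\le-2v_t\big(g_{j,t}(x_t)-P_{j,t}\big)+v_t^2+\frac{(y_t-\bar y_t)^2}{\sigma^2}. \tag{13}$$

Let $D_t=\sum_jq_j^*\ln(q_j^*/q_{j,t})\ge0$. Hoeffding's lemma states that $\ln Ee^{aX}\le aEX+a^2/2$ when $|X|\le1$. Since $|P_{j,t}|\le1$, the weight update yields

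$$D_{t+1}-D_t\le-\eta v_t\sum_j(q_j^*-q_{j,t})P_{j,t}+\frac{\eta^2v_t^2}{2}. \tag{14}$$

Define

$$V_t=\sum_jq_j^*W_{j,t}+\frac2\eta D_t,$$

omitting the last term for known weights. Then $V_t\ge0$ and $V_1\le C_0$. When (13) and (14) are combined, the terms $\sum_jq_j^*P_{j,t}$ cancel. Using (6) and $y_t-\bar y_t=\delta_t-s_t$, we obtain

$$V_{t+1}-V_t\le-\frac{2v_t}{R}(\delta_t-w_t)+(1+\eta)v_t^2+\frac{(\delta_t-s_t)^2}{\sigma^2}.$$

Multiplication by $L^2\sigma^2=(1+\eta)R^2$ gives

$$\begin{aligned}L^2\sigma^2(V_{t+1}-V_t)&\le-2s_t(\delta_t-w_t)+s_t^2+L^2(\delta_t-s_t)^2\\&=\gamma^2(\delta_t-s_t)^2-\delta_t^2+2s_tw_t.\end{aligned}$$

Summing over $t$ proves (12). ∎

### B. $L_2$ Analysis and Weight Convergence

By *independent losses with probability $p$*, we mean that $z_t$ is lost with probability $p$, independently of the collection consisting of $x_1$, the earlier losses, and $(u_l,w_l,\varepsilon_l)_{l\le t}$. In this setting the disturbances have finite second moments and may depend on earlier losses.

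**Theorem 1:** For every plant (2)–(3), every depth $d$, and every $T$, the algorithm has the following properties.

1) If all measurements arrive and $\kappa=L^2/\gamma^2$, then

$$\|e\|_T\le\gamma\sqrt{\|\varepsilon\|_T^2+\sigma^2C_0}+2\|w\|_T. \tag{15}$$

2) If the losses are independent with $\theta:=1-p\gamma^2>0$, and $\kappa=1$, then

$$\|\delta\|_{T,E}\le\frac{\gamma\|\varepsilon\|_{T,E}+L\sigma\sqrt{C_0}}{\sqrt\theta}+\frac{3\|w\|_{T,E}}{\theta}. \tag{16}$$

With known weights, $\gamma=\gamma_*$ and $C_0=1$. With unknown weights and $r=\lceil A^2/(\eta B^2)\rceil$,

$$\gamma^2\le1+(1+\eta)^2\frac{B^2}{\sigma^2},\qquad C_0=1+\frac{2r}{\eta}\ln(2m+1), \tag{17}$$

and the cost per step is polynomial in $m$, $n$, and $d$ for fixed $\eta$ and $A/B$.

*Proof:* For 1), we have $s_t=\kappa e_t$ and $e_t-\delta_t=\varepsilon_t$. The relations $\gamma^2\kappa=L^2$ and $L^2(1-\kappa)=\kappa$ give

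$$\gamma^2(\delta_t-\kappa e_t)^2-\delta_t^2=L^2\varepsilon_t^2-\kappa e_t^2.$$

Substitute this in (12), divide by $\kappa$, and apply the Cauchy–Schwarz inequality:

$$\|e\|_T^2\le2\|e\|_T\|w\|_T+\gamma^2\big(\|\varepsilon\|_T^2+\sigma^2C_0\big).$$

For nonnegative numbers, $X^2\le aX+b$ implies $X\le a+\sqrt b$. This proves (15).

For 2), the difference $\delta_t-s_t$ equals $\delta_t$ after a loss and $-\varepsilon_t$ otherwise. The loss at time $t$ is independent of $(\delta_t,\varepsilon_t,w_t)$. Moreover, $|\delta_t|\le2R+|w_t|$, so all expectations are finite. Let $X$, $a$, and $b$ be the norms $\|\cdot\|_{T,E}$ of $\delta$, $\varepsilon$, and $w$. Taking expectations in (12) gives

$$\theta X^2\le\gamma^2a^2+2(X+a)b+L^2\sigma^2C_0\le2Xb+(\gamma a+b)^2+L^2\sigma^2C_0.$$

The same elementary implication, together with $\theta\le1$, proves (16). The remaining statements follow from (5), (10), and Section II-C. ∎

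**Remark 2:** Bound (15) also permits a growing dictionary. Take $r=1$, so that $R=A$, and let $m$ be a size budget. Admit centers by any causal rule, such as the coherence test [2] applied to $(u_t,\bar y_{t-1},\ldots,\bar y_{t-d})$. Set $g_{j,t}=0$ until its center is admitted. If $m_t$ centers are present at time $t$, then (6) holds with

$$w_t=y_t-\sum_{i\le m_t}\alpha_ik\big((u_t,x_t),c_i\big)$$

for any $\alpha$ with $\|\alpha\|_1\le A$, even one chosen in hindsight. This residual plays the role of the structure update error in [4]. It enters (15) with gain two, and no condition on $(m_t-1)\mu_0$ is needed. The noise gain in this version is $\sqrt{1+(1+\eta)A^2/\sigma^2}$.

We return to a fixed dictionary. Let $K_t\in\mathbb R^m$ have entries $k((u_t,x_t),c_i)$, and let $\beta_j\in\mathbb R^m$ be the coefficient vector of $g_j$. Define the weight estimate

$$\hat\alpha_t=R\sum_jq_{j,t}\|G_{j,t}\|\,\beta_j.$$

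**Proposition 3:** Suppose that the plant regressors are persistently exciting: for some $\tau$ and $c>0$,

$$\sum_{l=t}^{t+\tau}K_lK_l^T\succeq cI\quad\text{for all }t. \tag{18}$$

In case 1) of Theorem 1, if $\varepsilon$ and $w$ are square summable, then $\hat\alpha_t\to\alpha$. In case 2), if $E\sum_t(\varepsilon_t^2+w_t^2)<\infty$, then $\hat\alpha_t\to\alpha$ almost surely on the event that (18) holds.

*Proof:* Theorem 1 implies that $\delta_t$, $s_t$, $v_t$, and $y_t-\bar y_t$ tend to zero, almost surely in case 2). Also,

$$\|\Pi(G_{j,t}+v_tg_{j,t})-G_{j,t}\|\le|v_t|. \tag{19}$$

Since the shift preserves norms, the increments of $\|G_{j,t}\|$ tend to zero. By (8), so do those of $q_{j,t}$. Hence $\hat\alpha_{t+1}-\hat\alpha_t\to0$.

The Powers–Størmer inequality [20] states that $\|X^{1/2}-Y^{1/2}\|^2\le\|X-Y\|_{\rm tr}$ for positive trace-class operators, where $\|\cdot\|_{\rm tr}$ is the trace norm. The partial trace contracts this norm. On the unit ball, therefore,

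$$\|S_a(G)-S_a(H)\|^2\le\|G^2-H^2\|_{\rm tr}\le2\|G-H\|. \tag{20}$$

By (7), $d$ consecutive shifts give $S_{a_1}\circ\cdots\circ S_{a_d}(G)=\|G\|\rho(a_1,\ldots,a_d)$. Applying (19) and (20) over the last $d$ steps, and using $y_t-\bar y_t\to0$, we find

$$\big\|G_{j,t}-\|G_{j,t}\|\rho(x_t)\big\|\to0.$$

Thus $\hat y_t-\hat\alpha_t^TK_t\to0$, and so $(\hat\alpha_t-\alpha)^TK_t\to0$. Because $K_t$ is bounded and the increments of $\hat\alpha_t$ vanish,

$$\sum_{l=t}^{t+\tau}\big((\hat\alpha_t-\alpha)^TK_l\big)^2\to0.$$

Condition (18) completes the proof. ∎

## IV. WORST-CASE EXAMPLES

Let $\lambda_d$ be the positive root of

$$\frac{B^2}{\sigma^2}\sum_{i=1}^d\lambda^{-2i}=1. \tag{21}$$

It increases with $d$ and exceeds one when $d>\sigma^2/B^2$. Summing the series gives

$$\lambda_d^2=\gamma_*^2-(B^2/\sigma^2)\lambda_d^{-2d},$$

so $\lambda_d\to\gamma_*$ exponentially fast. We show that $\lambda_d$ is a lower bound on the gain whenever it exceeds one. That an unstable mode obstructs estimation is classical; see [13] and [14] for missing data. Here the obstruction must be realized repeatedly in one bounded kernel network.

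### A. A Network With Two Kernels

**Proposition 4:** Let $1<\lambda<\lambda_d$. There are an odd network $f$ with two kernels, scalar input, and $\|f\|=B$, and constants $\lambda_1>\lambda$, $h>0$, and $n_0$, with the following properties.

1) All first partial derivatives of $f$ are positive on the cube $[-h,h]^{d+1}$.

2) Consider two solutions with the same input and $w=0$, whose initial states differ by a nonzero nonnegative vector. While both regressors remain in the cube, their output difference $\Delta_t$ is positive, and $\Delta_t\ge\lambda_1\Delta_{t-1}$ for $t>n_0$.

*Proof:* For a unit vector $\nu\in\mathbb R^{d+1}$ and $\zeta>0$, put

$$f=B\,\frac{k(\cdot,\zeta\sigma\nu)-k(\cdot,-\zeta\sigma\nu)}{\sqrt{2-2e^{-2\zeta^2}}}.$$

This function is odd and has norm $B$. As $\zeta\to0$, its gradient at zero tends to $(B/\sigma)\nu$.

By (21), $(B/\sigma)(0,\lambda_d^{-1},\ldots,\lambda_d^{-d})$ is a unit vector. Choose $\nu$ close to it with all entries positive, and choose $\zeta$ small. The feedback gradient $a=\nabla_xf(0,0)$ is then positive, and the positive root $\mu$ of $\sum_ia_i\mu^{-i}=1$ exceeds $\lambda$. Fix $\lambda_1\in(\lambda,\mu)$.

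The companion matrix $\Lambda$ with first row $a^T$ is primitive and has Perron eigenvalue $\mu$. By the Perron–Frobenius theorem, the direction of $\Lambda^l\xi$ converges to that of $(1,\mu^{-1},\ldots,\mu^{1-d})$, uniformly over probability vectors $\xi$. Hence, for some $n_0$,

$$a^T\Lambda^{n_0}\xi>\lambda_1(\Lambda^{n_0}\xi)_1$$

for all such $\xi$. By compactness, this inequality survives sufficiently small changes in $a$ and in each of the $n_0$ factors.

By the mean value theorem, the state difference evolves through companion matrices whose first rows are feedback gradients at points of the cube. For small $h$, property 1) holds and these rows are sufficiently close to $a^T$. Applying the perturbed inequality to the last $n_0$ transitions proves 2). ∎

### B. Optimality of the Gain and the Loss Threshold

**Theorem 2:** Let $1<\lambda<\lambda_d$, and let $f$ be the network of Proposition 4. The following hold for every deterministic predictor, even if it knows $f$.

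1) With no losses and $w=0$, there are an initial state, a bounded input, and bounded noise such that

$$\sup_T\big(\|e\|_T^2-\lambda^2\|\varepsilon\|_T^2\big)=\infty.$$

2) With $\varepsilon=0$ and independent losses of probability $p\ge\lambda^{-2}$, no constant $C$ satisfies $\|\delta\|_{T,E}^2\le C(1+\|w\|_{T,E}^2)$ for all bounded inputs, bounded model errors, and $T$.

*Proof:* Let $M\ge1$ bound the sum of the feedback derivatives of $f$ on the cube.

*Part 1).* Choose $b>0$ so small that $Mb\le h$ and

$$f(-h,x)<0<f(h,x)\quad\text{whenever }\|x\|_\infty\le Mb. \tag{22}$$

Consider the initial states $\xi(1,\ldots,1)$, with $\xi$ in a closed interval $I$, initially $[-b/2,b/2]$. We construct the data in rounds and shrink $I$ after each round. All solutions with $\xi\in I$ will satisfy $|y_t|\le Mb$. At the start of a round, the difference $\Delta_t$ between the two endpoint solutions will be below $2b$ at all earlier times.

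At each step, (22) and the intermediate value theorem provide $u_t\in[-h,h]$ for which the endpoint outputs sum to zero. They then equal $\pm\Delta_t/2$, and all other outputs lie between them by monotonicity. Since the earlier differences are below $2b$, we have $\Delta_t\le2Mb$, which preserves the bound on the solutions.

While $\Delta_t<2b$, supply $z_t=0$. By Proposition 4, a time comes when $\beta:=\Delta_t/2\ge b$. At that time, put

$$Z=\frac{\lambda_1^2\beta}{\lambda_1^2-1},$$

supply $z_t\in\{Z,-Z\}$ with $z_t\hat y_t\le0$, and end the round. The predictor incurs $e_t^2\ge Z^2$.

Select the endpoint solution whose output has the sign of $z_t$. If the round started after time $n_0$, the noise energy of that solution during the round is at most

$$\beta^2\sum_{i\ge1}\lambda_1^{-2i}+(Z-\beta)^2=\frac{Z^2}{\lambda_1^2}.$$

Shrink $I$ to a nondegenerate closed interval at that endpoint. By continuity, we can make all past differences smaller than $2b$. For a round starting after $n_0$, we can also keep its noise energy below $Z^2/(\lambda\lambda_1)$ for every remaining solution.

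The nested intervals have a common point. For the corresponding solution, each round starting after $n_0$ increases $\|e\|_T^2-\lambda^2\|\varepsilon\|_T^2$ by at least $b^2(1-\lambda/\lambda_1)$. All signals are bounded, so 1) follows.

*Part 2).* Fix $J>n_0$ and put $b=hM^{-J}$. Start a round at the zero state, and count its steps from zero. Apply $w_0=\pm b$ with an independent fair sign. Keep $u_t=0$ for $0\le t\le J$ and $w_t=0$ for $1\le t\le J$.

Since $f$ is odd, the two possible solutions are negatives of each other, and both stay in the cube. Comparison with the zero solution in Proposition 4 gives $|y_J|\ge c\lambda_1^Jb$. The constant $c>0$ is independent of $J$, because the derivative of $f$ in $y_{t-1}$ has a positive minimum on the cube, which controls the first $n_0$ steps.

With probability $p^J$, all of $z_0,\ldots,z_{J-1}$ are lost. On that event $\hat y_J$ is independent of the sign, so

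$$E\delta_J^2\ge c^2b^2(p\lambda_1^2)^J.$$

Now apply a constant input $\bar u$ for $d$ steps, together with $w_t=-f(\bar u,x_t)$. This returns the state to zero. Since $\sup_x|f(\bar u,x)|\to0$ as $\bar u\to\infty$, a finite $\bar u$ makes the energy of this reset at most $b^2$.

Repeat the round indefinitely. Each round uses disturbance energy at most $2b^2$, so any valid constant satisfies $C\ge c^2(p\lambda_1^2)^J/2$. As $p\lambda_1^2>1$ and $J$ is arbitrary, no such constant exists. ∎

Since $\lambda_d\to\gamma_*$, every gain below $\gamma_*$ and every loss probability above $1/\gamma_*^2$ fails on some network at each sufficiently large depth. Theorem 1, with $\eta$ small, achieves every gain above $\gamma_*$ and tolerates every loss probability below $1/\gamma_*^2$.

### C. Teacher Forcing and Lipschitz Models

**Remark 3:** The teacher-forced predictor $f(u_t,z_{t-1},\ldots,z_{t-d})$ has no depth-independent gain, even with exact weights. In the two-kernel network, take $\nu=-(0,1,\ldots,1)/\sqrt d$. Consider the zero solution with zero input and small constant noise. As the noise and $\zeta$ tend to zero, $e_t/\varepsilon_t\to1+(B/\sigma)\sqrt d$. For $B=\sigma$ and $d=10$, the squared gain of teacher forcing can thus exceed $17$. By Theorems 1 and 2, the optimal worst-case squared gain lies between $1.999$ and $2$.

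**Remark 4:** A function of kernel norm $B$ is $(B/\sigma)$-Lipschitz, but this property alone cannot yield Theorem 1. Let $d=2l$. A volume comparison gives $2^l$ points $\xi_\omega$, indexed by $\omega\in\{\pm1\}^l$, in the ball of radius $\sigma$ in $\mathbb R^l$, with mutual distances at least $\sigma/2$. For each $t\le l$, the assignment $\xi_\omega\mapsto B\omega_t/4$ extends to a $(B/\sigma)$-Lipschitz function.

Start at $x_1=(\xi_\omega,0)$, and let $y_t$ be the value of the $t$th function on the block $\xi_\omega$, which is still in the delay line. Choosing each $\omega_t$ against the prediction forces total squared error at least $dB^2/32$, without any noise. In contrast, for any known time-varying functions of kernel norm at most $B$, (6) and (15) bound the noiseless total by $\sigma^2+B^2$.

## V. CONCLUSION

For recurrent Gaussian kernel networks with known centers and known norm bounds, the optimal depth-independent $L_2$ gain is $\sqrt{1+B^2/\sigma^2}$. Its inverse square is the critical probability of independent measurement losses over all depths. Both upper bounds follow from one Lyapunov inequality, which also gives weight convergence under persistent excitation and square-summable disturbances. A version with $A$ in place of $B$ accommodates a growing dictionary.

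The exponent in the running time of the learner grows with $A/B$ and with the required accuracy. We have not shown that the sharp gain can be approached in polynomial time under a kernel norm bound alone. The exact gain at a fixed depth and the behavior of (9) in finite precision also remain open.
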